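# The Coordinate-wise Power Method Has the Optimal Rate on Nonsymmetric Gaussian Matrices among Algorithms with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise power method updates only the coordinates that would change most. We determine how much this gains on dense nonsymmetric Gaussian matrices, and show that no column-reading algorithm with subquadratic memory gains more. The eigenvalue ratio $q\in(0,1)$ and the number of passes $k$ are fixed, and the dimension $n$ tends to infinity. The squared error of the ordinary power method then decays at exponential rate $\log(1/q^2)$ per pass.

We identify an explicit rate $R(q)$ with two properties. The greedy method attains every rate below $R(q)$ when it updates a small enough fixed fraction of the coordinates per iteration. Conversely, any randomized algorithm that keeps $o(n^2)$ bits and reads $kn$ columns, in any adaptive order, has relative squared error at least $q^2e^{-R(q)(k+1)}-o(1)$ with high probability. The optimal speedup $R(q)/\log(1/q^2)$ tends to $6$ as $q\to1$. The same results hold for the coordinate-wise Jacobi method. Symmetric matrices are not covered.

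## 1 Introduction

The power method and the Jacobi method read the whole matrix at every iteration, although some coordinates need an update much more than others. Lei, Zhong and Dhillon [18] proposed updating only the coordinates with the largest pending change, at the cost of one column each. They observed large speedups in passes over the data, and asked for a theory of how greediness affects the Jacobi method and other iterations.

Such a theory should say how much the greedy rule gains, and whether another algorithm could gain more. A competitor could look ahead, use momentum, or keep a nonlinear summary of the columns it has seen. Its memory must be limited for the question to make sense, since an algorithm that stores the matrix needs only one pass.

We answer both questions for matrices with independent Gaussian entries, in the limit of large dimension with a fixed number of passes.

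- **The rate of the greedy rule.** We compute a rate $R(q)$ that the coordinate-wise power and Jacobi methods approach as the fraction of updated coordinates decreases (Theorem 3.1).
- **Optimality.** No algorithm with $o(n^2)$ bits of memory and adaptive access to exact columns has a better rate (Theorem 4.1). Computation between reads is unrestricted.
- **The value of greediness.** The best possible speedup over the ordinary methods tends to six as the gap closes (Corollary 4.1.1).

**Related work.** Greedy selection has been compared with random selection in [16, 21, 26] and with power iteration in [4]. These works study particular update rules. Lower bounds for eigenvectors and linear systems are known in the matrix–vector model [13, 15, 25], and message passing is optimal among first-order methods for several Gaussian estimation problems [12]. Those bounds count whole matrix–vector products, so they do not limit an algorithm that makes $kn$ adaptive column reads.

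Memory lower bounds for regression are known for streams [14, 24], and Sharan, Sidford and Valiant [24] ask what happens when data can be revisited. With random access, exact linear solving requires the product of entry reads and memory to be $\Omega(n^3)$ [1, 8]. This gives nothing beyond one pass once a vector fits in memory. We know of no published result that identifies the optimal convergence rate among memory-bounded algorithms with adaptive column access.

Our proofs borrow several ideas:

- Segments, traces and random sets of segments come from branching-program lower bounds [2, 7, 9].
- Testing a small set of unread locations is cell sampling [22].
- Conditioning until posterior means stop moving is pinning [20, 23].
- Gaussian conditioning comes from the analysis of message passing [6, 11].
- The scalar problem we arrive at is a remote estimation problem. Åström and Bernhardsson [3] found that threshold sampling of Brownian motion beats periodic sampling by a factor of three. Our rearrangement argument follows [17, 19].

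The main new step is the reduction from an arbitrary memory-bounded algorithm to that scalar problem, with no loss in the constant.

Section 2 gives the setting, Section 3 the upper bound and Section 4 the lower bound. The longer proofs are in the Appendix.

## 2 Coordinate-wise Power Method on Gaussian Matrices

### 2.1 The problem

For $u,w\in\mathbb R^n$, write $\langle u,w\rangle=u^Tw/n$ and $\|u\|^2=\langle u,u\rangle$. The Euclidean norm is $|u|$, and $\|B\|$ is the operator norm of a matrix. The all-ones vector is $\mathbf 1$.

Fix $q\in(0,1)$. Let $B\in\mathbb R^{n\times n}$ have independent $N(0,1/n)$ entries, and put
$$A=qB+\tfrac1n\mathbf 1\mathbf 1^T,\qquad x^*=(I-qB)^{-1}\mathbf 1 .$$
Thus $A$ has independent Gaussian entries with a common positive mean. Reading a column of $A$ is equivalent to reading that column of $B$.

**Lemma 2.1.** *With probability tending to one, $\|B\|\le3$ and $\|(I-qB)^{-1}\|\le C_q$. The following hold in probability.*

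1. *$\|x^*\|^2\to1/(1-q^2)$.*
2. *$A$ has a simple eigenvalue tending to $1$, and its other eigenvalues have modulus at most $q+o(1)$. The angle between the dominant eigenvector and $x^*$ tends to zero.*
3. *After a fixed number $k$ of power or Jacobi iterations from $\mathbf 1$, the squared sine of the angle to $x^*$ tends to $q^{2k+2}$.*

We therefore measure the error of an output $y$ by $\sin^2\angle(y,x^*)$, both for the eigenvector problem and for the system $(I-qB)x=\mathbf 1$.

### 2.2 The algorithm

The following is the update of [18], applied to our matrices. We omit normalization, which does not change directions.

> **Algorithm 1: Coordinate-wise power method and Jacobi method**
>
> 1. **Input:** a fraction $\beta\in(0,1)$. Set $z_0=\mathbf 1$ and compute $Bz_0$.
> 2. **For** $t=0,1,\dots$:
>    - Form the vector of pending changes. It is $Az_t/\varrho_t-z_t$ for the power method, where $\varrho_t=\langle z_t,Az_t\rangle/\|z_t\|^2$. It is $\mathbf 1+qBz_t-z_t$ for the Jacobi method.
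>    - Let $d_t$ keep the $\lceil\beta n\rceil$ entries of this vector with largest magnitude, with zeros elsewhere.
>    - Set $z_{t+1}=z_t+d_t$ and $Bz_{t+1}=Bz_t+Bd_t$.

One *pass* means $n$ column reads, so $t$ iterations cost $1+\beta t+o(1)$ passes.

### 2.3 The competing algorithms

A *column algorithm* with $S$ bits of memory has at most $2^S$ states. At each step it chooses a column index, receives that column exactly, and moves to a new state. The index is an arbitrary function of the state. The new state is an arbitrary measurable function of the old state and the column. The output is a function of the final state.

All these functions may depend on $n$, on the step number, and on a random string that is not charged to memory. With words of $O(\log n)$ bits, Algorithm 1 is a column algorithm with $S=O(n\log n)$.

## 3 Convergence Analysis

Define
$$T(y)=2\int_0^y e^{-s^2/2}\int_0^s e^{u^2/2}\,du\,ds=y^2-\frac{y^4}{6}+O(y^6).$$
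The ratio $T'(y)/(2y)=\int_0^1e^{-y^2(1-s^2)/2}ds$ decreases strictly from $1$ to $0$ on $(0,\infty)$. Hence so does $T(y)/y^2$. Define $a>0$ and $R(q)$ by
$$T(a)=q^2a^2,\qquad R(q)=T(a).\tag{1}$$

**Theorem 3.1.** *Fix $q\in(0,1)$ and $R'<R(q)$. For every sufficiently small $\beta>0$ there is a constant $C=C(q,R',\beta)$ with the following property. For each fixed $t$, both versions of Algorithm 1 satisfy*
$$\sin^2\angle(z_t,x^*)\le Ce^{-R'\beta t}$$
*with probability tending to one as $n\to\infty$.*

The formula has a simple interpretation. Each coordinate of the residual performs a random walk, driven by the updates of the other coordinates. The greedy rule resets it to zero at a threshold. In units of the current error, the threshold is $a$ and the mean time to reach it is $T(a)$.

## 4 Optimality of Greedy Selection

**Theorem 4.1.** *Fix $q\in(0,1)$, $k>0$ and $\omega>0$. Let $y$ be the output of any randomized column algorithm with $S=o(n^2)$ bits of memory that reads at most $kn$ columns of the matrix in Section 2.1. With probability tending to one as $n\to\infty$,*
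$$\sin^2\angle(y,x^*)\ \ge\ q^2e^{-R(q)(k+1)}-\omega .$$

**Corollary 4.1.1.** *On this ensemble, taking $n\to\infty$ and then $k\to\infty$, the supremum of the exponential rates per pass of all such algorithms is $R(q)$. Algorithm 1 approaches it as $\beta\to0$. Moreover,*
$$\lim_{q\to1}\frac{R(q)}{\log(1/q^2)}=6 .$$

The limit follows from (1), which gives $q^2=1-a^2/6+O(a^4)$. For example, $a=1$ corresponds to $q\approx0.924$ and a speedup of about $5.4$.

To prove Theorem 4.1, we follow one random coordinate through the computation. Put $\gamma=q^{-2}-1$.

**Definition.** A *$(k,\Delta)$-tracking model* consists of numbers $v_0\ge\dots\ge v_P\ge0$, a filtration $(\mathcal G_p)_{0\le p\le P}$, and $\mathcal G_p$-measurable variables
$$\kappa_p\in\mathbb R,\qquad \rho_p\in\{0,1\},\qquad h_{p,p'}\in[-\infty,\infty]\quad(p'\ge p).$$
We require $v_0\ge1/\gamma$ and, for $p\ge1$:

- **(T1)** $\kappa_p-\kappa_{p-1}$ is $N(0,v_{p-1}-v_p)$ and independent of $\mathcal G_{p-1}$.
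- **(T2)** If $\rho_p=0$, then $h_{p,p'}=h_{p-1,p'}$ for all $p'\ge p$.
- **(T3)** $\mathbb E(\kappa_p-h_{p,p})^2\le\gamma v_p$.
- **(T4)** $\mathbb E\rho_p\le\Delta$, and $\sum_{p\ge1}\mathbb E\rho_p\le k$.

Here $\kappa_p$ is the part of the solution coordinate that could be known at time $p$, and $v_p$ is the remaining variance. The variable $\rho_p$ indicates that the corresponding column is read. The forecasts $h_{p,p'}$ can be revised only at a read. They allow the algorithm to prepare for every possible waiting time until the next read.

**Lemma 4.2.** *Suppose an algorithm as in Theorem 4.1 achieves $\|y-x^*\|^2\le e_0$ with probability bounded away from zero, for infinitely many $n$. Then for every $\Delta\in(0,1)$ there is a $(k,\Delta)$-tracking model with $v_P\le e_0$.*

**Lemma 4.3.** *There is $C'_q>1$ such that every $(k,\Delta)$-tracking model with $\Delta<1/C'_q$ satisfies*
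$$v_P\ge\gamma^{-1}\exp\Big(-\frac{R(q)(k+1)}{1-C'_q\Delta}\Big).$$

*Proof of Theorem 4.1.* Combine the two lemmas and let $\Delta\to0$. For every $\omega>0$, they give $\|y-x^*\|^2\ge\gamma^{-1}e^{-R(q)(k+1)}-\omega$ with probability tending to one. Apply this to a fine finite grid of multiples of $y/\|y\|$. Then divide by $\|x^*\|^2$, which tends to $1/(q^2\gamma)$. ∎

## 5 Conclusions

On nonsymmetric Gaussian matrices, the rule "update what would change most" already achieves the best convergence rate as its batch fraction shrinks. No other use of $o(n^2)$ bits of memory improves that rate per column read.

The results concern a fixed number of passes, and they charge for whole columns. The proof uses independence of the columns in an essential way. In a symmetric matrix, as in [18], each off-diagonal entry can be read through two columns. We have not proved the corresponding theorem in that case.

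## A Appendix

We write $\iota=\sqrt{-1}$ and $\operatorname{avg}_i=\frac1n\sum_i$. The matrix $B_J$ consists of the columns indexed by $J$, and $u1_J$ is the vector $u$ set to zero outside $J$. The event $\|B\|>3$ has probability at most $e^{-cn}$ and contributes negligibly to the expectations below. We use the entropy inequality
$$\mathbb E_PF\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F.\tag{2}$$
Let $\mathcal L=\frac12\partial_y^2+\frac y2\partial_y$. Its diffusion moves from $y$ to $e^{\delta/2}y+N(0,e^\delta-1)$ in time $\delta$. We have $\mathcal LT=1$ and $\mathcal L(y^2)=1+y^2$.

### A.1 Proof of Lemma 2.1

Suppose $B$ is applied to adaptively chosen vectors. Given the earlier products, the image of a new vector $w$ orthogonal to the earlier vectors is $N(0,\|w\|^2I)$. Induction with this *Gaussian conditioning* gives $\langle B^j\mathbf 1,B^l\mathbf 1\rangle\to\delta_{jl}$ in probability.

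Bai and Yin [5] proved $\limsup_n\|B^j\|\le j+1$ for each fixed $j$. So for $q<q'<1$, with probability tending to one, the Neumann series of $(z-qB)^{-1}$ converges geometrically, uniformly on $|z|\ge q'$. This gives the resolvent bound and part 1.

The eigenvalues of $A$ in this region are the zeros of $1-\langle\mathbf 1,(z-qB)^{-1}\mathbf 1\rangle$, which converges uniformly to $1-1/z$. Rouché's theorem gives exactly one zero, tending to $1$. Its eigenvector is $(z-qB)^{-1}\mathbf 1$, which proves part 2.

Both iterations produce $\sum_{j\le k}q^jB^j\mathbf 1+o(1)$, which proves part 3. ∎

### A.2 Proof of Theorem 3.1

Let $Y_0\sim N(0,q^2)$, and let $\xi_0,\xi_1,\dots$ be independent standard normals, independent of $Y_0$. Choose $b_t$ with $\mathbb P(|Y_t|>b_t)=\beta$, and set
$$D_t=Y_t1\{|Y_t|>b_t\},\qquad Y_{t+1}=Y_t-D_t+q(\mathbb ED_t^2)^{1/2}\xi_t .$$

**Lemma A.1.** *For both versions of Algorithm 1, the residual $r_t=\mathbf 1+qBz_t-z_t$ satisfies $\|r_t\|^2\to\mathbb EY_t^2$ in probability.*

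*Proof.* The variables $Y_t$ and $D_t$ are symmetric. On $\{D_s\ne0\}$, all later $Y_t$ and $D_t$ are odd functions of $(\xi_s,\xi_{s+1},\dots)$. Therefore $\mathbb ED_sY_t=\mathbb ED_sD_t=0$ for $s<t$.

We show by induction that the empirical law of the rows of $(r_0,\dots,r_t,d_0,\dots,d_{t-1})$ converges, with second moments, to the law of $(Y_0,\dots,Y_t,D_0,\dots,D_{t-1})$. This holds for $r_0=qB\mathbf 1$.

At step $t$ the hypothesis gives $\langle\mathbf 1,z_t\rangle\to1$ and $\langle z_t,r_t\rangle\to0$. Since $Az_t=z_t+r_t+(\langle\mathbf 1,z_t\rangle-1)\mathbf 1$, we get $\varrho_t\to1$. The pending changes are thus $r_t+o(1)$ in both versions. As $Y_t$ has a positive density,
$$d_t=r_t1\{|r_t|>b_t\}+o(1),$$
where the indicator acts coordinatewise. Hence $d_t$ is asymptotically orthogonal to the span of $\mathbf 1,d_0,\dots,d_{t-1}$. By Gaussian conditioning, $Bd_t$ is $\|d_t\|$ times a fresh standard Gaussian vector, up to $o(1)$. The identity $r_{t+1}=r_t-d_t+qBd_t$ completes the induction. ∎

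The positive density also shows that, for fixed $t$, rounding errors of norm $o(1)$ change the run by only $o(1)$.

We now compare $Y_t$ with a stationary chain. Choose $a'\in(0,a)$ with $T(a')>R'$, and consider
$$Z_{t+1}=e^{\delta/2}Z_t1\{|Z_t|\le a'\}+(e^\delta-1)^{1/2}\xi_t .$$
This chain regenerates whenever it leaves $[-a',a']$. Let $\nu$ be its exit time from the start $0$. Until then it is the $\mathcal L$-diffusion sampled at multiples of $\delta$.

In each unit of diffusion time, an exit has probability bounded below. So $\mathbb E\nu=O(1/\delta)$, and optional stopping gives $\delta\,\mathbb E\nu=\mathbb ET(Z_\nu)\ge T(a')$. Also $\mathbb E\max_{t<\nu}\xi_t^4\le3\mathbb E\nu$. The overshoot therefore vanishes in $L^4$, and $\mathbb EZ_\nu^2\to a'^2$ as $\delta\to0$.

Let $Z$ have the stationary law. The probability $\mathbb P(|Z|>a')=1/\mathbb E\nu$ is continuous in $\delta$ and tends to zero with $\delta$. For each small $\beta$ we can thus choose a small $\delta$ that makes it equal to $\beta$. Then $\delta\ge\beta T(a')$. Since $q^2a'^2<T(a')$, for small $\delta$ we have
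$$q^2\,\mathbb E\big[Z^21\{|Z|>a'\}\big]=q^2\beta\,\mathbb EZ_\nu^2\le1-e^{-\delta}.\tag{3}$$

Write $X\preceq X'$ if $|X|$ is stochastically smaller than $|X'|$. Adding an independent symmetric unimodal variable $W$ to both sides preserves this order, because $\mathbb P(|x+W|\le s)$ decreases in $|x|$ [10]. We claim that
$$Y_t\preceq c_tZ,\qquad c_t=q(e^\delta-1)^{-1/2}e^{-\delta t/2}.$$
For $t=0$ this holds because $Z$ has an independent $N(0,e^\delta-1)$ summand.

Assume the claim for $t$. Coupling quantiles gives
$$Y_t-D_t\preceq c_tZ1\{|Z|\le a'\},\qquad q^2\mathbb ED_t^2\le c_t^2(1-e^{-\delta}),$$
where the second inequality uses (3). The law of $Y_t-D_t$ is symmetric and unimodal, since Gaussian convolution and moving the tails to zero both preserve this property. We may therefore first enlarge the noise variance, and then replace $Y_t-D_t$ by its upper bound. This gives $Y_{t+1}\preceq c_{t+1}Z$.

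It follows that $\mathbb EY_t^2\le Ce^{-R'\beta t}$. Lemma A.1 and $\|z_t-x^*\|\le C_q\|r_t\|$ finish the proof. ∎

### A.3 Proof of Lemma 4.2

For each $n$, fix a random string that preserves the success probability. The algorithm is now deterministic.

We use large constants $L,H,K$ and a small constant $\varepsilon$, chosen in this order. They remain fixed as $n\to\infty$, and implicit constants may depend on them. Put
$$x^{(l)}=\sum_{j=0}^lq^jB^j\mathbf 1,\qquad x=x^{(L)},$$
and let $\hat x$ be $x$ with each entry clipped to $[-H,H]$.

#### Segments and traces

Split the reads into *phases* $1,\dots,P$ of at most $\Delta n$ reads each. Add a phase $0$ that reads every column once, in a fixed order, without changing the state. Split each phase into *segments* of at most $\varepsilon n$ reads. The number of segments is at most $C_0/\varepsilon$. Both $P$ and $C_0$ depend only on $k$ and $\Delta$.

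The *record* of a segment lists its initial state, the set of columns it reads, and its final state. Let $\Pi_p$ be the list of records through phase $p$. It has $O(S+n)$ bits.

The *trace* $\tau_p(i)$ is the set of segments through phase $p$ that read column $i$. For a nonempty set $\tau$ of such segments, define:

- $G_\tau=\{i:\tau_p(i)=\tau\}$;
- $N(\tau)$, the set of all columns read by segments in $\tau$;
- $s(\tau)$, the last phase that meets $\tau$.

A trace, or a column with that trace, is *light* if the trace has at most $K$ elements, and *heavy* otherwise. At most $(k+1)n/K$ columns are heavy. A light trace meets the traces of at most $K\varepsilon n$ columns.

Whether a segment follows a given record depends only on the columns listed in that record. So the density of $B$ given $\Pi_p$ is proportional to the Gaussian density times one indicator per segment. Columns in $G_\tau$ enter only the indicators of segments in $\tau$. This proves the following.

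**Locality.** *Let $J\subseteq G_\tau$ and $\Sigma$ be random, with $(J,\Sigma)$ independent of $B$ given $\Pi_p$. Given $(\Pi_{s(\tau)},J,B_{N(\tau)\setminus J})$, the block $B_J$ is independent of $(\Pi_p,\Sigma,B_{J^c})$. If $s(\tau)=0$, its conditional law is the original Gaussian law.*

#### Two facts about the Gaussian matrix

The first lemma removes the dependence of $x$ on a small random set of columns.

**Lemma A.2.** *Let $\mu\to0$ with $\mu^2n\to\infty$, and let $u$ be a random vector with bounded entries. Let $J_0$ contain each index independently with probability $\mu$, independently of $(B,u)$. Let $x^-$ be $x$ computed with the columns $J_0$ set to zero. Then*
$$\mathbb E[(x_i-x_i^-)^2\mid J_0]=O((|J_0|+1)/n)$$
*for every $i$. For fixed $\lambda$,*
$$\mathbb E\operatorname{avg}_i\Big|\mu^{-1}\mathbb E_{J_0}\big[(B(u1_{J_0}))_ie^{\iota\lambda x_i^-}\big]-\big((Bu)_i-\iota\lambda q\langle u,x^{(L-1)}\rangle\big)e^{\iota\lambda x_i}\Big|\to0 .$$

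*Proof.* Expand $(B^j\mathbf 1)_i$ over directed walks from $i$. In its second moment every edge must be repeated, so there are at most $j$ vertices other than $i$. Equality forces two identical self-avoiding walks. All other pairs contribute $O(1/n)$ in total, and every contribution is nonnegative.

The difference $d=x-x^-$ sums the walks that visit $J_0$ after their start. The vector
$$\tilde d=\sum_{j=1}^Lq^jB^j(x^{(L-j)}1_{J_0})$$
counts each walk once per visit. Counting self-avoiding walks gives the first claim and $\mathbb E(d_i-\tilde d_i)^2=O(\mu^2)$. Gaussian hypercontractivity gives $\mathbb Ed_i^4=O(\mu^2)$ and $\mathbb E(x_i^{(l)})^4=O(1)$.

Since $\mathbb E\|B(u1_{J_0})\|^2=O(\mu)$, we may replace $e^{-\iota\lambda d_i}$ by $1-\iota\lambda\tilde d_i$. The cost is $O(\mu^{1/2})$ after division by $\mu$. Up to an error $O(\mu)$ in mean,
$$\mu^{-1}\mathbb E_{J_0}\big[(B(u1_{J_0}))_i\tilde d_i\big]=\sum_{j=1}^Lq^j\sum_lB_{il}(B^j)_{il}\,u_lx_l^{(L-j)}.$$
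The absolute column sums of the matrix $(B_{il}(B^j)_{il})$ are at most $\|B\|^{j+1}$, so we may truncate $x^{(L-j)}$. It then suffices to prove that, in probability and uniformly over sign vectors $s,w$,
$$\frac1n\sum_{i,l}s_iB_{il}(B^j)_{il}w_l-\delta_{j1}\langle s,\mathbf 1\rangle\langle w,\mathbf 1\rangle\to0 .$$

For fixed $s,w$ the mean is $O(1/n)$. This is immediate for $j=1$. For $j\ge2$, a contributing walk from $i$ to $l$ must use the edge $(i,l)$, and so it contains a cycle. It therefore has at most $(j+1)/2$ vertices, while its weight is $O(n^{-(j+1)/2})$.

On $\{\|B\|\le3\}$ the expression is $O(n^{-1/2})$-Lipschitz in Frobenius norm. Gaussian concentration, applied to a Lipschitz extension, bounds the probability of any fixed deviation on this set by $e^{-cn^2}$. A union bound over the $4^n$ pairs finishes the proof. ∎

The second lemma lets us test $Bu$ against a nonlinear function of $Bw$, while pairing only columns with disjoint traces. Write $u_\tau=u1_{G_\tau}$.

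**Lemma A.3.** *Fix $K,H',\omega>0$, and let $\varepsilon$ be small enough. With probability tending to one, the following holds simultaneously for all assignments of traces $\tau(i)$ as above, and all $u,w\in[-H',H']^n$ supported on light columns.*

*There are numbers $\Gamma_i^\tau$ of modulus at most one, for light $\tau$ and light $i$. They vanish if $\tau(i)$ meets $\tau$. They are determined by the traces and by those $w_l$ and columns $B_l$ with $\tau(l)\cap\tau=\emptyset$. With sums over light $i$ and $\tau$,*
$$\operatorname{avg}_i\big|\Gamma_i^\tau-e^{\iota(Bw)_i}\big|\le\omega\quad\text{for each light }\tau,\tag{4}$$
$$\operatorname{avg}_i\Big|\sum_\tau(Bu_\tau)_i\Gamma_i^\tau-\big((Bu)_i-\iota\langle u,w\rangle\big)e^{\iota(Bw)_i}\Big|\le\omega.\tag{5}$$

*Proof.* Let $\mathcal A$ contain each segment independently with probability $\eta\le1/2$. Define
$$u_l^{\mathcal A}=u_l\frac{1\{\tau(l)\subseteq\mathcal A\}}{\eta^{|\tau(l)|}},\qquad w_l^{\mathcal A}=w_l\frac{1\{\tau(l)\cap\mathcal A=\emptyset\}}{(1-\eta)^{|\tau(l)|}},$$
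$$\Gamma_i^\tau=1\{\tau(i)\cap\tau=\emptyset\}\;\mathbb E_{\mathcal A}\big[e^{\iota(Bw^{\mathcal A})_i}\mid\mathcal A\supseteq\tau\big].$$
These numbers have the stated dependence.

The fluctuations $u'=u^{\mathcal A}-u$ and $w'=w^{\mathcal A}-w$ have mean zero. Put
$$\sigma^2=H'^2\big((1-\eta)^{-K}-1\big),\qquad\theta^2=K\varepsilon H'^2\eta^{-K}.$$
Then $\mathbb E_{\mathcal A}\|w'\|^2\le\sigma^2$. Coordinates with disjoint traces are independent, so for every vector $z$,
$$\mathbb E_{\mathcal A}\langle u',z\rangle^2\le\theta^2\|z\|^2,\qquad\mathbb E_{\mathcal A}\langle w',z\rangle^2\le\theta^2\|z\|^2.\tag{6}$$
On $\{\|B\|\le3\}$, the left side of (4) is at most $K\varepsilon+3(\sigma+\theta)$. Choose $\eta$ to make $\sigma$ small. Then (4) holds for small $\varepsilon$.

For (5), first fix the traces and $u,w$. Let $g$ be row $i$ of $\sqrt nB$, and write $g(z)=g^Tz/\sqrt n$. Without the indicator in $\Gamma_i^\tau$, the sum over $\tau$ equals
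$$\mathbb E_{\mathcal A}\big[g(u^{\mathcal A})e^{\iota g(w^{\mathcal A})}\big]=e^{\iota g(w)}\Big(g(u)\,\mathbb E_{\mathcal A}e^{\iota g(w')}+\Phi(g)\Big),$$
where $\Phi(g)=\mathbb E_{\mathcal A}[g(u')e^{\iota g(w')}]$. Replacing $\mathbb E_{\mathcal A}e^{\iota g(w')}$ by $1$ costs at most $9H'\sigma$ on average over rows.

The vectors $u^{\mathcal A}$ and $w^{\mathcal A}$ have disjoint supports. Hence $\langle u',w'\rangle=-\langle u,w\rangle-\langle u',w\rangle-\langle u,w'\rangle$, and by (6),
$$\mathbb E_g\Phi=\iota\,\mathbb E_{\mathcal A}\big[\langle u',w'\rangle e^{-\|w'\|^2/2}\big]$$
is within $H'^2\sigma^2+2H'\theta$ of $-\iota\langle u,w\rangle$.

Let $\Phi_\Lambda$ be $\Phi$ with $g(u')$ clipped to $[-\Lambda,\Lambda]$. Let $E_i$ be the set of columns whose traces meet $\tau(i)$. The sum of $|\Phi-\mathbb E_g\Phi|$ and the effect of the indicator is at most
$$F_i(g)=|\Phi_\Lambda(g)-\mathbb E_g\Phi|+\mathbb E_{\mathcal A}(|g(u')|-\Lambda)_++\mathbb E_{\mathcal A}|g(u^{\mathcal A}1_{E_i})|.$$
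By (6) and $\mathbb E_{\mathcal A}\|u^{\mathcal A}1_{E_i}\|^2\le\theta^2$, the function $F_i$ is $(\Lambda+3)\theta$-Lipschitz. The Gaussian Poincaré inequality gives
$$\mathbb E_gF_i\le(2\Lambda+3)\theta+2H'^2\eta^{-K}/\Lambda.$$
Choose $\Lambda$ large and then $\varepsilon$ small. The rows are independent, so Gaussian concentration gives $\operatorname{avg}_iF_i\le\omega/4$ except with probability $e^{-cn/\varepsilon}$, where $c$ does not depend on $\varepsilon$.

On $\{\|B\|\le3\}$ the row averages of $|\Phi-\mathbb E_g\Phi|$ are Lipschitz in $(u,w)$ in the maximum norm. So is the average of the last term of $F_i$, with a constant polynomial in $1/\varepsilon$, as one sees by grouping rows by trace. It therefore suffices to treat $u,w$ on a grid whose mesh is polynomial in $\varepsilon$.

There are $e^{O(n\log(1/\varepsilon))}$ choices of grid vectors and light traces, with a constant independent of $\varepsilon$. For small $\varepsilon$, the union bound proves (5). ∎

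#### Construction of the forecasts

Let $\mu_0\to0$ and $\mu_{p+1}=\mu_p^3$. Take the convergence so slow that $\mu_P^5n\to\infty$ and $S=o(\mu_P^4n^2)$. Put $N_0=\lceil\exp(\mu_P^2n)\rceil$.

A *pin* for $(\tau,p)$ is a set $J$ together with a label. The set contains each element of $G_\tau$ independently with probability $\mu_p$, using fresh randomness. The label is any random variable with at most $N_0$ values. It may depend on $J$, on earlier pins, and on all of $B$.

We choose pins in increasing order of $p$. For $(\tau,p)$ with $s(\tau)\ge1$, start from the $\sigma$-field $\mathcal F$ generated by $\Pi_{s(\tau)}$, $B_{N(\tau)}$ and the pins of earlier phases. Let $\chi$ be the indicator vector of $G_\tau$. With coordinatewise products, consider
$$\mathbb E\|\mathbb E[\chi\mid\mathcal F]\|^2+\mathbb E\|\mathbb E[\chi\hat x\mid\mathcal F]\|^2\ \le\ 1+H^2.\tag{7}$$
As long as adding one pin to $\mathcal F$ can raise this quantity by more than $\sqrt{\mu_p}$, add such a pin. The process stops after $O(\mu_p^{-1/2})$ pins. Call the result $\mathcal F^{\tau,p}$, and define
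$$c^{\tau,p}=\frac{\mathbb E[\chi\hat x\mid\mathcal F^{\tau,p}]}{\mathbb E[\chi\mid\mathcal F^{\tau,p}]}\in[-H,H]^n,$$
with $0/0=0$. If $s(\tau)=0$, put $c^{\tau,p}=0$. Finally, define
$$h_{p,p'}(i)=c_i^{\tau_p(i),p'},\qquad c_p=h_{p,p},\qquad\kappa_p=\mathbf 1+qBc_p,\qquad v_p=q^2\|\hat x-c_p\|^2,$$
with $v_p$ rounded to a multiple of $1/n$. Jensen's inequality gives $\mathbb E\|c_p\|^2\le\mathbb E\|x\|^2$. The forecasts of coordinate $i$ change only when column $i$ is read.

Let $V$ list $v_0,\dots,v_P$ and the indicator of success. It has $O(\log n)$ bits. By the choice of scales,
$$\text{all labels, all pin sets of phases after }p,\text{ and }V\text{ have joint entropy }o(\mu_pn).\tag{8}$$

Until the end of Lemma A.5, fix $(\tau,p)$. Write $\mu=\mu_p$, $\mathcal F=\mathcal F^{\tau,p}$ and $u_\tau=\chi(\hat x-c_p)$.

Suppose $s(\tau)\ge1$. Let $\mathcal Z$ be any further pin, and let a bar denote expectation given $(\mathcal F,\mathcal Z)$. Since $\mathbb E[u_\tau\mid\mathcal F]=0$, the stopping rule for (7) gives
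$$\mathbb E\|\bar\chi-\mathbb E[\chi\mid\mathcal F]\|^2+\mathbb E\|\bar u_\tau\|^2=O(\sqrt\mu).\tag{9}$$
For $s\le p$, the vector $c_s$ agrees on $G_\tau$ with a bounded $\mathcal F$-measurable vector. Take the label to be the sign of $\langle u_\tau,c_s\rangle$. Then (9) gives
$$\mathbb E|\langle u_\tau,c_s\rangle|\to0.\tag{10}$$
If $s(\tau)=0$, then $c_s$ vanishes on $G_\tau$ and (10) is immediate.

The next lemma shows that $\bar u_\tau$ is small even on the pinned set itself. This is the step that handles the adaptive choice of unread columns.

**Lemma A.4.** *If $s(\tau)\ge1$, then uniformly over pins $\mathcal Z$ with set $J$,*
$$\mathbb E\sum_{i\in J}\bar u_{\tau,i}^2=o(\mu n).$$

*Proof.* Write $u=u_\tau$ and condition on $\mathcal F$. Let $B'$ be a conditionally independent copy of $B$ given $\mathcal Z$, with corresponding $\chi',u'$. The quantity to be bounded is $\mathbb E\sum_{i\in J}u_iu_i'$.

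Put $\pi_i=\mathbb E[\chi_i\mid\mathcal F]+\mu^{1/4}$. Let $Q$ be the law of a set that contains each $i$ independently with probability $\mu\pi_i$. Let $\ell_B(J)=\mathbb P(J\mid B)/Q(J)$.

Conditional independence gives $I(\mathcal Z;B,B')\le2I(\mathcal Z;B)$ for the mutual information. Comparing with $Q$ times the uniform law on labels, we obtain
$$\mathbb E\,\mathrm{KL}\big(\mathbb P(J\in\cdot\mid B,B')\,\|\,Q\big)\le\mathbb E\log(\ell_B\ell_{B'})+2\log N_0.$$
Fix $0<\theta\le1/(4H^2)$. Apply (2) to $\theta\sum_{i\in J}u_iu_i'+\log(\ell_B\ell_{B'})$. The logarithms cancel, leaving
$$\theta\,\mathbb E\sum_{i\in J}u_iu_i'\le2\log N_0+\mathbb E\sum_i\log\Big[\frac{(1-\mu\chi_i)(1-\mu\chi_i')}{1-\mu\pi_i}+\frac{\mu\chi_i\chi_i'e^{\theta u_iu_i'}}{\pi_i}\Big].$$
Each logarithm is at most
$$\frac\mu{\pi_i}\Big[(\chi_i-\pi_i)(\chi_i'-\pi_i)+\theta u_iu_i'+16\theta^2H^4\chi_i\chi_i'\Big]+O(\mu^2).$$
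Given $\mathcal Z$, the three products have means $(\bar\chi_i-\pi_i)^2$, $\bar u_i^2$ and $\bar\chi_i^2$. Now average over $\mathcal F$ as well. By (9) and $\pi_i\ge\mu^{1/4}$, the first two terms contribute $o(\mu n)$. The third contributes $O(\theta^2\mu n)$, because $\bar\chi_i^2\le2\pi_i^2+2(\bar\chi_i-\pi_i)^2$.

Divide by $\theta\mu n$, let $n\to\infty$, and then let $\theta\to0$. ∎

We next show that memory retains no useful information about $Bu_\tau$.

**Lemma A.5.** *Let $\zeta^*\in\mathbb C^n$ have entries of modulus at most one. Suppose it is a function of $\Pi_p$, the columns outside $G_\tau$, the pins and $V$. Take $J_0$ and $x^-$ as in Lemma A.2, with fresh randomness, and put $\zeta_i=\zeta_i^*e^{\iota\lambda x_i^-}$. Then*
$$\mathbb E\big[\zeta^TB(u_\tau1_{J_0})\big]=o(\mu n).$$

*Proof.* Treat the real and imaginary parts of $\zeta$ separately. Put $J=J_0\cap G_\tau$, and let $w\in\mathbb R^J$ be $x_J^-$ clipped to $[-H,H]$. Lemma A.2 gives
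$$\mathbb E|w-\hat x_J|^2=o(\mu n),\qquad\mathbb E|B_J^T\zeta|^2=O(\mu n).\tag{11}$$
For the second bound, replacing $x^-$ by $x$ changes $\zeta$ by $O(\mu n)$ in mean squared length and makes it independent of $J_0$.

Suppose first that $s(\tau)=0$. By locality and (8), the law of $(B_J,\zeta,w)$ given $J$ is within mean relative entropy $o(\mu n)$ of a law in which $B_J$ is Gaussian and independent of $(\zeta,w)$. Under that law, $\zeta^TB_Jw$ is conditionally a centered Gaussian with variance at most $H^2|J|$. The claim follows from (2) and (11).

Now let $s(\tau)\ge1$. Let $\mathcal O$ consist of $J$ and the data generating $\mathcal F$, with $B_J$ removed. Locality and (8) give
$$I(B_J;\zeta,w\mid\mathcal O)=o(\mu n).$$
The discrete part of $\mathcal O$ has $D=O(S+n\mu_P^{-1/2})$ bits. By the chain rule, the law of $B_J$ given $\mathcal O$ has mean relative entropy at most $D$ from the Gaussian law.

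Put $t=\lceil\mu_P^3n\rceil$, so that $D/t=o(\mu n)$. Given $(\mathcal F,J)$, draw $2t$ independent copies of $(\zeta,w)$. Call them $(\zeta_j,w_j)$ and $(\zeta_j',w_j')$ for $j\le t$. Let $U_j$ project onto the span of $\zeta_1,\dots,\zeta_{j-1}$, and set
$$f_j=B_J^T(I-U_j)\zeta_j.$$

Given $\mathcal O$, compare this experiment with a reference experiment in which $B_J$ is Gaussian and all copies are drawn independently of it. The mean relative entropy is at most $D+2t\cdot o(\mu n)=o(t\mu n)$.

In the reference experiment, given the copies, the $f_j$ are independent centered Gaussian vectors with covariance at most $I$. Indeed, the vectors $(I-U_j)\zeta_j$ are orthogonal and have length at most $\sqrt n$. Apply (2) to $\frac14\sum_j|f_j|^2$, and to small multiples of $\pm\sum_jf_j^T(w_j-w_j')$. For a uniformly random $j$, this gives
$$\mathbb E|f_j|^2=O(\mu n),\qquad\mathbb E\,f_j^T(w_j-w_j')=o(\mu n).$$

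We may identify $(\zeta_j,w_j)$ with the actual pair $(\zeta,w)$. Then $U=U_j$ is a function of $(\mathcal F,J)$ and an independent seed, and
$$B_J^T\zeta=f+\psi,\qquad f=f_j,\quad\psi=B_J^TU\zeta.$$
Given $(\mathcal F,J)$, the vector $w_j'$ is independent of $f$. By (11),
$$\mathbb E\,f^T(u_\tau)_J=\mathbb E\,f^T\,\mathbb E[(u_\tau)_J\mid\mathcal F,J]+o(\mu n).$$
This is $o(\mu n)$ by Cauchy–Schwarz and Lemma A.4 with a constant label.

It remains to treat $\psi$, which satisfies $\mathbb E|\psi|^2=O(\mu n)$. Fix the seed. On $\{\|B\|\le3\}$, the vector $\psi$ lies in a ball of radius $3\sqrt n$ in a subspace of dimension at most $t$ determined by $(\mathcal F,J)$. Round it to a $\mu\sqrt n$-net of this ball. This changes $\mathbb E\,\psi^T(u_\tau)_J$ by $O(\mu^{3/2}n)$.

The net has at most $(9/\mu)^t\le N_0$ points, so the index of the rounded vector is a valid label. Condition on this pin. Cauchy–Schwarz and Lemma A.4, which is uniform in the seed, give $\mathbb E\,\psi^T(u_\tau)_J=o(\mu n)$. ∎

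#### Passage to the limit

Let $\rho_p(i)$ indicate that column $i$ is read in phase $p$. Set $y=0$ when the algorithm fails.

Fix $p$, real numbers $\lambda,\lambda_0,\dots,\lambda_p$, and a function $\phi$ with $|\phi|\le1$. Let $\phi_i$ be $\phi$ evaluated at $V$, at $\rho_s(i)$ and $h_{s,p'}(i)$ for $s\le p$, and at $y_i$ if $p=P$. Put
$$u=(\hat x-c_p)1_{\rm light},\qquad w=q\sum_{s\le p}\lambda_sc_s1_{\rm light},$$
and take $\Gamma$ from Lemma A.3.

If $\tau_p(i)$ is disjoint from $\tau$, then $N(\tau_p(i))$ is disjoint from $G_\tau$. So $\phi_i$ and $w_i$ are functions of $\Pi_p$, the pins, $V$ and the columns outside $G_\tau$. Lemma A.5 therefore applies to $\zeta_i^*=\phi_i\Gamma_i^\tau$, with $\zeta_i^*=0$ for heavy $i$. Together with Lemma A.2, it gives
$$\mathbb E\operatorname{avg}_i\zeta_i^*\big((Bu_\tau)_i-\iota\lambda q\langle u_\tau,x^{(L-1)}\rangle\big)e^{\iota\lambda x_i}\to0 .$$

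Write $\approx$ for equality up to an error whose limit superior in $n$ can be made arbitrarily small by the choice of $L,H,K,\varepsilon$. Sum over the light traces, whose number is bounded. By (4), (5) and (10),
$$\mathbb E\operatorname{avg}_{i\text{ light}}\phi_i\big((Bu)_i-\iota\lambda q\langle u,x^{(L-1)}\rangle\big)e^{\iota\lambda x_i+\iota(Bw)_i}\approx0 .$$
Three substitutions simplify this identity.

- Since $x=\mathbf 1+qBx-(qB)^{L+1}\mathbf 1$, we have $qBu\approx x-\kappa_p$ in mean square.
- By (10), we have $q^2\langle u,x^{(L-1)}\rangle\approx v_p$ in mean.
- We have $Bw\approx\sum_{s\le p}\lambda_s(\kappa_s-\mathbf 1)$ in mean square.

The errors come from truncating the series, clipping $x$, and discarding heavy indices. They are controlled by $L$, $H$ and $K$ respectively. Hence
$$\mathbb E\operatorname{avg}_i\phi_i\,(x_i-\kappa_{p,i}-\iota\lambda v_p)\exp\Big(\iota\lambda x_i+\iota\sum_{s\le p}\lambda_s\kappa_{s,i}\Big)\approx0.\tag{12}$$

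Choose $i$ uniformly, and consider the joint law of $V$, $x_i$, $y_i$ and all $\kappa_{p,i}$, $\rho_p(i)$, $h_{p,p'}(i)$. Take a diagonal sequence of parameters and dimensions along which the success probability stays bounded below, and the errors vanish for a countable dense family of frequencies and continuous test functions.

The forecasts lie in the compact set $[-\infty,\infty]$. The variables $x_i$, $\kappa_{p,i}$ and $c_{p,i}$ have uniformly bounded second moments, $\mathbb Ev_p$ is bounded, and $y_i$ is tight. So a subsequence of the laws converges weakly. Denote the limit of $x_i$ by $X$, and keep the other names.

Let $\mathcal G_p$ be generated by $V$, by $\kappa_s$, $\rho_s$ and $h_{s,p'}$ for $s\le p$, and by $y$ if $p=P$. Pass to the limit in (12), using test functions compactly supported in $V$. This gives
$$\mathbb E\big[(X-\kappa_p-\iota\lambda v_p)e^{\iota\lambda(X-\kappa_p)}\mid\mathcal G_p\big]=0 .$$
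The conditional characteristic function of $X-\kappa_p$ therefore solves $f'(\lambda)=-\lambda v_pf(\lambda)$. Thus
$$\text{given }\mathcal G_p,\qquad X-\kappa_p\sim N(0,v_p).\tag{13}$$

Condition on a typical value of $V$ whose success indicator is one. The $v_p$ are now constants, and we check the definition of a tracking model.

- Comparing characteristic functions in (13) at $p-1$ and $p$ gives $v_p\le v_{p-1}$ and (T1).
- Properties (T2) and (T4) hold for the empirical law on every input, so they hold in the limit.
- Fatou's lemma and the definition of $v_p$ give $q^2\mathbb E(X-h_{p,p})^2\le v_p$. By (13), the left side is $q^2\big(v_p+\mathbb E(\kappa_p-h_{p,p})^2\big)$. This is (T3).
- At $p=0$ we have $\kappa_0=1$ and $h_{0,0}=0$, so the same inequality gives $v_0\ge1/\gamma$.

Finally, $\|x-x^*\|\to0$ in probability along the diagonal sequence, by the resolvent bound in Lemma 2.1. Fatou's lemma and (13) give $v_P\le\mathbb E(X-y)^2\le e_0$. ∎

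### A.4 Proof of Lemma 4.3

First, all $v_p$ are positive. Otherwise take the first $p$ with $v_p=0$. Then (T2)–(T4) give $\kappa_p=h_{p-1,p}$ with probability at least $1-\Delta$, contradicting (T1). Put $\delta_p=\log(v_{p-1}/v_p)$.

**A potential function.** Define $\alpha$ by $1+\alpha=2a/T'(a)$. Let $U$ vanish outside $[-a,a]$, and inside put
$$U(y)=(1+\alpha)(T(a)-T(y))-(a^2-y^2).$$
Then $U$ is even and continuously differentiable. It decreases strictly on $[0,a]$, because $T'(y)/y$ does. By (1),
$$0<U(0)=(\alpha-\gamma)R(q).$$
Inside the interval, $\mathcal LU=y^2-\alpha$. Since $U'(a)=0$ and $U''(a-)\ge0$, we get $\alpha\le a^2$.

Let $\ell$ be the continuous even function with $\ell(y)=y^2$ on $[-a,a]$ and $\ell'(y)=2ae^{(a^2-y^2)/2}$ for $y\ge a$. It increases in $|y|$. Away from $\pm a$, it satisfies
$$\ell\le\min(y^2,a^2+2),\qquad\mathcal L\ell\ge0,\qquad\mathcal LU+\alpha-\ell\le0.$$
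Let $Y$ be the $\mathcal L$-diffusion started at $y$. By Itô's formula, $\mathbb E\ell(Y_s)$ is nondecreasing in $s$, and
$$U(y)\ge\mathbb E\Big[U(Y_\delta)+\int_0^\delta(\alpha-\ell(Y_s))\,ds\Big]\ge\mathbb E\big[U(Y_\delta)+\delta(\alpha-\ell(Y_\delta))\big].$$
Set $U_p(z)=U(z/\sqrt{v_p})$ and $r_p(z)=\delta_p(\alpha-\ell(z/\sqrt{v_p}))$. Let $\varphi_p$ be the $N(0,v_{p-1}-v_p)$ kernel. The last inequality becomes
$$\varphi_p*(r_p+U_p)\le U_{p-1}.\tag{14}$$

**The reward between two reads.** Give phase $p$ the reward $r_p(\kappa_p-h_{p-1,p})$. A *cycle* starts at $s=0$ or at a phase $s$ with $\rho_s=1$. It collects the rewards from phase $s+1$ through the next read, or through $P$ if there is no further read. We claim that its expected reward given $\mathcal G_s$ is at most $U(0)$.

Given $\mathcal G_s$, the centers $g_p=h_{s,p}$ used during the cycle are fixed, by (T2). By (T1) and backward induction, the expected reward is at most $W_s(\kappa_s)$, where
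$$W_P=0,\qquad W_{p-1}=\big(\varphi_p*(r_p(\cdot-g_p)+W_p)\big)_+.$$
An infinite center means that $r_p$ takes its limiting value at infinity.

For a set $E$ of finite measure, let $E^*$ be the centered interval of the same measure. We show by backward induction that
$$\int_EW_p\le\int_{E^*}U_p\quad\text{for all such }E.\tag{15}$$
This is clear for $p=P$. For the step from $p$ to $p-1$, we may shrink $E$ so that $W_{p-1}>0$ on it. Since $\varphi_p*r_p$ is even and decreasing in $|z|$,
$$\int_E\varphi_p*r_p(\cdot-g_p)\le\int_{E^*}\varphi_p*r_p.$$

Riesz's rearrangement inequality states that, for nonnegative functions, $\int f\,(g*h)$ does not decrease when $f,g,h$ are replaced by their symmetric decreasing rearrangements. Writing $W_p^*$ for the rearrangement of $W_p$, we get
$$\int_E\varphi_p*W_p\le\int(\varphi_p*1_{E^*})\,W_p^*\le\int(\varphi_p*1_{E^*})\,U_p.$$
The second inequality uses (15) and the fact that $\varphi_p*1_{E^*}$ is a mixture of indicators of centered intervals. Adding the two bounds and applying (14) proves (15) for $p-1$.

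Since $W_s$ is continuous, applying (15) to short intervals gives $W_s\le U(0)$. This proves the claim.

**Summing the cycles.** By (T4), the expected number of cycles is at most $k+1$. By (T2)–(T4),
$$\mathbb E\,\ell\Big(\frac{\kappa_p-h_{p-1,p}}{\sqrt{v_p}}\Big)\le\gamma+(a^2+2)\Delta.$$
Comparing the resulting lower and upper bounds on the total expected reward gives
$$\big(\alpha-\gamma-(a^2+2)\Delta\big)\log\frac{v_0}{v_P}\le(\alpha-\gamma)R(q)(k+1).$$
Since $v_0\ge1/\gamma$, the lemma follows with $C'_q=(a^2+2)/(\alpha-\gamma)$. ∎
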